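# THE COST OF SWITCHING BETWEEN WASSERSTEIN AND FISHER–RAO GEOMETRIES IN GAUSSIAN VARIATIONAL INFERENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian variational inference can use the Wasserstein and Fisher–Rao geometries simultaneously, as in the Wasserstein–Fisher–Rao (WFR) flow, or one at a time, as in switched methods. We ask how many switches are needed to keep up with the WFR flow. For Gaussian targets in dimension $d$, we show that $d+1$ switches reproduce the output of any schedule exactly. For strongly log-concave targets, no bound in terms of the dimension is possible. We construct a smooth planar target with condition number $\kappa$ on which the WFR flow reaches accuracy $\varepsilon$ in time $O(\log(\kappa/\varepsilon))$, while the best schedule with $k$ switches needs time of order $\min\{\kappa^{1/3},\kappa/k^2\}$ to halve the objective gap. This tradeoff is sharp up to constants and an additive $\log\kappa$, and we determine it for every relative speed of the two geometries. In particular, the WFR flow can be exponentially faster than both of its constituent flows and every one-way switch between them. The reason is that Wasserstein motion keeps the covariance aligned with a curved valley, which prevents Fisher–Rao motion from collapsing it.

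## 1. Introduction

Gaussian variational inference (VI) replaces a target distribution by the Gaussian closest to it in reverse Kullback–Leibler (KL) divergence. Gradient methods for this problem depend on a choice of metric. The Wasserstein metric gives a flow whose rate is set by the smallest curvature of the target (Lambert et al., 2022). The Fisher–Rao metric gives the natural-gradient flow, which uses the current covariance as a preconditioner (Chen et al., 2026). The Wasserstein–Fisher–Rao (WFR) flow follows the sum of the two vector fields (Liero et al., 2026).

Wu, Lai and Chen (2026) propose using one geometry at a time. For Gaussian targets and underdispersed initial covariances, they show that a single switch from Wasserstein to Fisher–Rao converges in time logarithmic in the condition number. For radial targets and centered isotropic initializations, they state that their one-way rule is optimal among all sequences of steps. These results suggest that the two geometries do separate jobs, so that little is lost by running them separately.

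This paper asks whether that is true: *how many switches does it take to match the flow that uses both geometries at once?* The answer is at most $d+1$ for Gaussian targets, and it can be of order $\sqrt{\kappa/\log\kappa}$ for a planar Gaussian softly constrained to a disc.

The results are the following.

- *Gaussian targets.* Every schedule has the same output as a schedule with at most $d+1$ switches that spends the same total time in each geometry (Theorem 3.1).
- *An exponential separation.* On a strongly log-concave target in $\mathbb R^2$, the WFR flow converges at a universal exponential rate after time $2\log\kappa$ (Theorem 4.1). Every schedule with $O(\kappa^{1/3})$ switches needs time $\Omega(\kappa^{1/3})$, even if it is chosen with full knowledge of the target.
- *A sharp tradeoff.* For this target we find the optimal time to halve the objective gap, for every number of switches and every relative speed of the geometries (Theorems 4.2 and 4.3).
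- *A limit for all switching rules.* With the time normalization of Wu et al., every schedule needs time $\Omega(\kappa^{1/3})$. Their logarithmic bound therefore cannot be extended to log-concave targets by any choice of rule (Corollary 4.4).

All results concern flows with exact expectations. The separation is in flow time and is not a claim about the number of target evaluations; see Section 4.2.

**Related work.** Liero et al. (2026) prove exponential convergence of the Gaussian WFR flow, and Wu et al. (2026, Theorem 2.3) give a version for time-dependent schedules whose rate is a sum of Wasserstein and Fisher–Rao contributions. Crucinio and Pathiraja (2026b) prove an additive rate for the WFR flow on densities. Our example shows that, in Gaussian VI, the combined flow can be far faster than the sum of the two individual speeds suggests.

Crucinio and Pathiraja (2026a) solve the WFR flow and its two splittings for Gaussian targets, and show that a suitably ordered splitting can beat the exact flow. Formula (A.1) extends their formulas to arbitrary schedules. The count of switches then comes from classical moment theory (Karlin and Studden, 1966).

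It is known that the Fisher–Rao flow alone can be slow. Lai and Chen (2026) prove a global bound linear in an affine-invariant condition number, and report planar spiral examples, from a companion note, showing that it is sharp. Our exponent for the pure flow is smaller. What is new is a bound for all schedules, together with the fact that the combined flow escapes it. Park et al. (2026) use soft convex constraints like ours to prove lower bounds for pointwise queries, by hiding a region from the algorithm. Nothing is hidden in our example. The covariance collapse behind it resembles the overconfidence of extended Kalman filters under nonlinear constraints (Barrau and Bonnabel, 2020).

## 2. Variational inference and scheduled Wasserstein–Fisher–Rao flows

2.1. **Problem setup.** Let $\pi\propto\exp(-V)$ on $\mathbb R^d$, where $\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha>0$, and put $\kappa:=\beta/\alpha$. The objective $\mathcal F(q):=\mathrm{KL}(q\|\pi)$ has a unique minimizer $q_\star=\mathcal N(m_\star,C_\star)$ among Gaussians, and $C_\star^{-1}=\mathbb E_{q_\star}[\nabla^2V]$. For $q_t=\mathcal N(m_t,C_t)$, let
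$$g_t:=-\mathbb E_{q_t}[\nabla V],\qquad H_t:=C_t^{-1}-\mathbb E_{q_t}[\nabla^2V],\qquad \Delta_t:=\mathcal F(q_t)-\mathcal F(q_\star).$$
A *schedule* is a measurable map $t\mapsto(\lambda^{\mathsf W}_t,\lambda^{\mathsf{FR}}_t)\in[0,1]^2$. It drives the flow
$$\dot m_t=(\lambda^{\mathsf W}_tI+\lambda^{\mathsf{FR}}_tC_t)g_t,\qquad \dot C_t=\lambda^{\mathsf W}_t(C_tH_t+H_tC_t)+\lambda^{\mathsf{FR}}_tC_tH_tC_t.\tag{2.1}$$
The constant schedules $(1,0)$, $(0,1)$ and $(1,1)$ give the Wasserstein, Fisher–Rao and WFR flows. The *budgets* spent by time $t$ are $\Lambda^{\mathsf W}_t:=\int_0^t\lambda^{\mathsf W}$ and $\Lambda^{\mathsf{FR}}_t:=\int_0^t\lambda^{\mathsf{FR}}$.

We use two facts from Wu et al. (2026, Theorem 2.3 and (A.1)), which follow Liero et al. (2026). First,
$$-\dot\Delta_t=\lambda^{\mathsf W}_t\big(|g_t|^2+\operatorname{Tr}(H_tC_tH_t)\big)+\lambda^{\mathsf{FR}}_t\big(g_t^\top C_tg_t+\tfrac12\operatorname{Tr}(C_tH_tC_tH_t)\big).\tag{2.2}$$
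Second, if $\beta^{-1}I\preceq C_0\preceq\alpha^{-1}I$, then for all $t\ge 0$,
$$\beta^{-1}I\preceq C_t\preceq\alpha^{-1}I,\qquad \Delta_t\le\exp(-2\alpha\Lambda^{\mathsf W}_t)\Delta_0.\tag{2.3}$$

2.2. **Switched schedules.** A schedule has *at most $k$ switches* if $[0,\infty)$ splits into at most $k+1$ intervals, on each of which one of the two rates vanishes. An adaptive rule produces a schedule once the target and initialization are fixed, so lower bounds for schedules apply to all such rules.

The *halving time* of a schedule is
$$\tau:=\inf\{t\ge0:\Delta_t\le\Delta_0/2\}.$$
Let $T_k$ be the infimum of $\tau$ over schedules with at most $k$ switches, and $T_\infty$ the infimum over all schedules.

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants. Terms $o(1)$ vanish as $\kappa\to\infty$, uniformly in $\alpha$, time and the schedule.

## 3. Few switches suffice for Gaussian targets

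For a Gaussian target, the output of (2.1) depends on the schedule only through finitely many exponential moments. These moments can be matched with few switches.

**Theorem 3.1** (Exact reduction to switching)**.** *Let $\pi=\mathcal N(m_\star,C_\star)$, where $C_\star$ has $d'\le d$ distinct eigenvalues. Fix a schedule and a time $T$, and set $T':=\Lambda^{\mathsf W}_T+\Lambda^{\mathsf{FR}}_T\le2T$. There is a schedule with at most $d'+1$ switches that spends the same two budgets by time $T'$ and whose flow satisfies $q'_{T'}=q_T$ for every Gaussian initialization.*

The proof is in Appendix A. It does not require $C_0$ and $C_\star$ to commute. For planar Gaussian targets it gives $T_3\le2T_\infty$.

## 4. The cost of switching in a curved valley

4.1. **The target.** Fix $\alpha>0$ and $\kappa\ge\kappa_0$, where $\kappa_0$ is a sufficiently large universal constant, and let $\beta:=\alpha\kappa$. Let $\psi$ be the convolution of $r\mapsto\frac{\kappa-1}2(r-1)_+^2$ with a smooth even probability density supported in $[-\kappa^{-2},\kappa^{-2}]$. On $\mathbb R^2$, define
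$$v(x):=\tfrac12|x-p|^2+\psi(|x|),\qquad V(\theta):=\sigma^{-2}v(\sigma\sqrt\alpha\,\theta),\qquad p:=(\tfrac32,0),\quad\sigma:=\kappa^{-3}.\tag{4.1}$$
The eigenvalues of $\nabla^2v$ are $1+\psi''(r)$ and $1+\psi'(r)/r$, where $r=|x|$, and both lie in $[1,\kappa]$. Hence $V$ is smooth and $\alpha I\preceq\nabla^2V\preceq\beta I$.

The target is an isotropic Gaussian softly constrained to a disc that does not contain its center. The boundary of the disc is a narrow curved valley. We start in this valley, at a fixed angle from the mode:
$$m_0:=\frac{1+1/(2\kappa)}{\sigma\sqrt\alpha}(\cos\phi_0,\sin\phi_0),\qquad C_0:=\beta^{-1}I,\qquad\phi_0:=\frac1{100}.\tag{4.2}$$
The initial gap is of order $\kappa^6$. At fixed $\kappa$, changing $\alpha$ only changes the speed of the Wasserstein field relative to the Fisher–Rao field.

All statements in this section refer to (4.1)–(4.2). They extend to every $d>2$ by adding independent $\mathcal N(0,\alpha^{-1})$ coordinates to both $\pi$ and $q_0$, since these coordinates remain stationary.

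4.2. **Convergence of the combined and switched flows.** The combined flow is fast as soon as the geometric mean of the curvature bounds is at least one.

**Theorem 4.1** (Fast convergence of the WFR flow)**.** *If $\alpha\beta\ge1$, the WFR flow satisfies*
$$\Delta_t\le\exp\Big(-\frac{t-2\log\kappa}{66}\Big)\Delta_0,\qquad t\ge2\log\kappa.$$
*In particular, it reaches $\Delta_t\le\varepsilon$ in time $O(\log(\kappa/\varepsilon))$ for every $\varepsilon\in(0,1)$.*

The next result constrains the budgets of every schedule.

**Theorem 4.2** (Lower bound for all schedules)**.** *Consider a schedule with $\tau<\infty$ and at most $k$ switches, where $k=\infty$ means no restriction. Then either $\alpha\Lambda^{\mathsf W}_\tau\gtrsim1$, or*
$$\big(1+\Lambda^{\mathsf{FR}}_\tau\big)\Big(1+\Lambda^{\mathsf{FR}}_\tau+\min\{k,\ \beta\Lambda^{\mathsf W}_\tau\}\Big)^2\gtrsim\kappa.\tag{4.3}$$

The resulting bound on the halving time is attained in every regime.

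**Theorem 4.3** (Sharp tradeoff between time and switches)**.** *For $k\in\{0,1,\dots,\infty\}$, let*
$$\Theta_k:=\min\Big\{\frac1\alpha,\ \kappa^{1/3},\ \max\Big\{\frac{\kappa}{k^2},\ (\alpha\beta)^{-1/3}\Big\}\Big\},$$
*with $\kappa/0=\infty$. Then*
$$\Theta_k\lesssim1+T_k\lesssim\Theta_k+\log\kappa.$$
*For $k=\infty$, the WFR flow attains the upper bound. For finite $k$, a pure flow or a periodic alternation attains it.*

Theorems 4.2 and 4.3 are proved in Appendix C, and Theorem 4.1 in Appendix D. Table 1 shows the case $\alpha\beta=1$. There, halving the gap in time $O(\log\kappa)$ requires order $\sqrt{\kappa/\log\kappa}$ switches, and this many suffice.

TABLE 1. Order of the halving time for $\alpha=\kappa^{-1/2}$ and $\beta=\kappa^{1/2}$.

| Schedule | Halving time |
|---|---|
| Wasserstein | $\kappa^{1/2}$ |
| Fisher–Rao | $\kappa^{1/3}$ |
| Best schedule with $k\le\kappa^{1/3}$ switches | $\kappa^{1/3}$ |
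| Best schedule with $\kappa^{1/3}\le k\le\sqrt{\kappa/\log\kappa}$ switches | $\kappa/k^2$ |
| WFR | $O(\log\kappa)$ |

Wu et al. compare the two flows after slowing the Wasserstein rate to $\mu_{\min}(C_\star)$, the smallest eigenvalue of $C_\star$. At that speed no schedule is fast.

**Corollary 4.4** (No rule restores the logarithmic bound)**.** *Every schedule with $\tau<\infty$ satisfies $\Lambda^{\mathsf{FR}}_\tau+\beta\Lambda^{\mathsf W}_\tau\gtrsim\kappa^{1/3}$. In particular, $\tau\gtrsim\kappa^{1/3}$ whenever $\lambda^{\mathsf W}_t\le\mu_{\min}(C_\star)$ for all $t$.*

The corollary also marks the scope of the separation. With explicit Wasserstein steps of size $1/\beta$, a budget $\Lambda^{\mathsf W}$ costs $\beta\Lambda^{\mathsf W}$ steps. Theorem 4.1 therefore does not give a logarithmic iteration count.

4.3. **Why the geometries cooperate.** The following heuristic explains the exponents; the proofs do not rely on it. In the valley, $q_t$ is a thin ellipse. Let $c/\alpha$ be its variance along the valley, and $u$ the angle by which its long axis lags behind the tangent. Fisher–Rao motion carries the mean along the valley at angular speed about $c$, which increases $u$ at the same rate.

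Fisher–Rao motion also adds the Hessian to the precision matrix. If the ellipse is misaligned, this shrinks $c$ at relative rate $\kappa cu^2$, against a natural growth rate of one. Wasserstein motion realigns the ellipse at rate $\beta$ without this loss.

If realignment occurs at rate $\nu$, then $u\approx c/\nu$. The balance $\kappa cu^2\approx1$ gives a travel time $1/c\approx(\kappa/\nu^2)^{1/3}$. The Fisher–Rao flow has $\nu\approx1$, and the WFR flow has $\nu\approx1+\beta$. A Wasserstein phase, however long, resets the lag only once. A schedule with $k$ switches in time $T$ therefore has $\nu\lesssim1+k/T$, which gives $T(T+k)^2\gtrsim\kappa$.

## 5. Conclusions

For Gaussian targets, a few switches do everything that simultaneous use of the two geometries can do. In a curved valley, Fisher–Rao motion is fast only while Wasserstein motion keeps correcting the covariance, and Theorem 4.3 gives the cost of interrupting that correction. The separation requires $\beta\gg1$. We do not know whether another target separates the WFR flow from schedules with few switches when $\beta\le1$, the regime in which flow time reflects the cost of explicit steps.

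## Appendix

Appendix A treats Gaussian targets. Appendix B writes the flow for the target (4.1) in a moving frame and proves two estimates valid for every schedule. Appendix C derives the lower and upper bounds on the halving time, and Appendix D proves exponential convergence of the WFR flow. Differential relations hold for almost every time.

## Appendix A. Gaussian targets

*Proof of Theorem 3.1.* Write $w=\Lambda^{\mathsf W}_t$, $\vartheta=\Lambda^{\mathsf{FR}}_t$ and $\Gamma=C_\star^{-1}$. Set $E:=I-\Gamma^{1/2}C\Gamma^{1/2}$ and $y:=\Gamma^{1/2}(m-m_\star)$. Then (2.1) reads
$$\dot E=-\lambda^{\mathsf W}(\Gamma E+E\Gamma)-\lambda^{\mathsf{FR}}(E-E^2),\qquad\dot y=-\lambda^{\mathsf W}\Gamma y-\lambda^{\mathsf{FR}}(I-E)y.$$
Define
$$\widehat E:=e^{\vartheta}e^{w\Gamma}Ee^{w\Gamma},\qquad\widehat y:=e^\vartheta e^{w\Gamma}y,\qquad L_t:=\int_0^t\lambda^{\mathsf{FR}}e^{-\vartheta}e^{-2w\Gamma}\,\mathrm dt'.$$
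The equations become $\dot{\widehat E}=\widehat E\dot L\widehat E$ and $\dot{\widehat y}=\widehat E\dot L\widehat y$. Since $E_0\prec I$ and $0\preceq L_t\prec I$, the matrix $I-E_0L_t$ is invertible. Differentiation verifies the solution
$$\widehat E_t=(I-E_0L_t)^{-1}E_0,\qquad\widehat y_t=(I-E_0L_t)^{-1}y_0.\tag{A.1}$$
Thus $q_T$ depends on the schedule only through $w_T$, $\vartheta_T$ and $L_T$. If either budget vanishes, no switch is needed, so assume both are positive.

Let $\chi$ be the image of the measure $\lambda^{\mathsf{FR}}_te^{-\vartheta_t}\mathrm dt$ on $[0,T]$ under $t\mapsto w_t$. It has mass $1-e^{-\vartheta_T}$, and $L_T=\int e^{-2w\Gamma}\chi(\mathrm dw)$. If $\gamma_1,\dots,\gamma_{d'}$ are the distinct eigenvalues of $\Gamma$, then $1,e^{-2\gamma_1w},\dots,e^{-2\gamma_{d'}w}$ form a Chebyshev system on $[0,w_T]$.

For a Chebyshev system of $d'+1$ functions on a compact interval, the moments of any finite positive measure are also those of an atomic measure of index at most $(d'+1)/2$. Here the index counts interior atoms as $1$ and endpoint atoms as $1/2$ (Karlin and Studden, 1966, Chapter II, §§2–3). Let $\chi'$ be such a measure for $\chi$.

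Run the Wasserstein flow for total time $w_T$. At each atom of $\chi'$, interrupt it and run the Fisher–Rao flow until $e^{-\vartheta}$ has decreased by the mass of the atom. This schedule produces the same $w_T$, $\vartheta_T$ and $L_T$. An interior atom costs two switches and an endpoint atom costs one, so there are at most $d'+1$. □

## Appendix B. Dynamics in the valley

B.1. **Rescaling and a moving frame.** Set
$$x:=\sigma\sqrt\alpha\,m,\quad\Sigma:=\alpha C,\quad\mathcal E:=\sigma^2\Delta,\quad a:=\alpha\lambda^{\mathsf W},\quad b:=\lambda^{\mathsf{FR}},\quad\rho:=b+\kappa a.$$
Let $X:=x+\sigma\Sigma^{1/2}\xi$ with $\xi\sim\mathcal N(0,I)$, and put $\gamma:=\mathbb E\nabla v(X)$ and $G:=\mathbb E\nabla^2v(X)$. From now on, $H:=\Sigma^{-1}-G$. Equations (2.1)–(2.3) give $\kappa^{-1}I\preceq\Sigma\preceq I$ and
$$\dot x=-(aI+b\Sigma)\gamma,\qquad\dot\Sigma=a(2I-G\Sigma-\Sigma G)+b(\Sigma-\Sigma G\Sigma),\tag{B.1}$$
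$$-\dot{\mathcal E}\ge a|\gamma|^2+b\big(\gamma^\top\Sigma\gamma+\tfrac{\sigma^2}2\operatorname{Tr}(\Sigma H\Sigma H)\big).\tag{B.2}$$

Write $x=rn$ and define
$$n=(\cos\phi,\sin\phi),\qquad e:=(\sin\phi,-\cos\phi),\qquad h:=\kappa(r-1),\qquad\omega:=-\dot\phi.$$
Then $\dot n=\omega e$, $\dot e=-\omega n$ and $\dot x=\dot rn+r\omega e$. In the basis $(n,e)$, write
$$\gamma=\begin{pmatrix}N\\-f\end{pmatrix},\qquad G=\begin{pmatrix}K&j\\j&Q\end{pmatrix},\qquad\Sigma=\begin{pmatrix}s+cu^2&cu\\cu&c\end{pmatrix},\qquad z:=f-uN.$$
With $P:=\Sigma^{-1}$, we have
$$P_{nn}=\frac1s,\qquad P_{ne}=-\frac us,\qquad P_{ee}=\frac1c+\frac{u^2}s,\qquad\gamma^\top\Sigma\gamma=sN^2+cz^2.\tag{B.3}$$
In particular, $s\ge1/\kappa$ and $1/\kappa\le c\le1$. Initially $h=1/2$, $u=0$ and $s=c=1/\kappa$.

**Lemma B.1** (Moving-frame equations)**.** *Let $R:=bKs+a(K-Q+2/c)$. While $r>0$,*
$$r\omega=af+bcz,\qquad\dot h=-\kappa(a+bs)N+\kappa bcuz,\tag{B.4}$$
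$$\dot u=\omega(1+u^2-s/c)-Ru-j\big[bs+a(1-u^2+s/c)\big],\tag{B.5}$$
$$\dot s=2\omega us+bs(1-Ks)+2a(1+u^2-Ks+jus),\tag{B.6}$$
$$\dot c=-2\omega uc+bc\big(1-c(Ku^2+2ju+Q)\big)+2a\big(1-c(Q+ju)\big).\tag{B.7}$$

*Proof.* Equation (B.4) follows from $\Sigma\gamma=(sN-cuz)n-cze$. The other equations are sums of three contributions.

Rotation of the frame changes $(\Sigma_{nn},\Sigma_{ne},\Sigma_{ee})$ at rate $\omega(2\Sigma_{ne},\ \Sigma_{ee}-\Sigma_{nn},\ -2\Sigma_{ne})$. The Wasserstein field changes these entries at rate
$$a\big(2-2K\Sigma_{nn}-2j\Sigma_{ne},\ \ -(K+Q)\Sigma_{ne}-j(\Sigma_{nn}+\Sigma_{ee}),\ \ 2-2Q\Sigma_{ee}-2j\Sigma_{ne}\big).$$
Substitute both into $\dot c=\dot\Sigma_{ee}$, $c\dot u=\dot\Sigma_{ne}-u\dot c$ and $\dot s=\dot\Sigma_{nn}-2u\dot\Sigma_{ne}+u^2\dot c$.

The Fisher–Rao field is $\dot P=b(G-P)$. By (B.3), it contributes $bs(1-Ks)$ to $\dot s$ and $-bs(Ku+j)$ to $\dot u$. Its contribution to $\dot c$ follows from (B.1) and $\Sigma e=c(un+e)$. □

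Because $\sigma$ is small, Gaussian averages are close to their values at the mean.

**Lemma B.2** (Coefficients in the valley)**.** *At any time when $h\ge1/4$,*
$$\mathcal E=\tfrac32r(1-\cos\phi)+\frac{(h-1/2)^2}{2\kappa}+O(\kappa^{-5}),\tag{B.8}$$
*and $|\phi|\le\phi_0+o(1)$, $h\le\sqrt\kappa$. Moreover,*
$$f=\tfrac32\sin\phi+O(\kappa^{-2}),\qquad|f|\le0.015,\qquad|N-(h-\tfrac12)|\le0.001,$$
$$\kappa-O(\kappa^{-2})\le K\le\kappa,\qquad1\le Q\le2+h,\qquad j=O(\kappa^{-2}).$$
*If also $s\le2/\kappa$ and $|u|\le1/10$, then*
$$s/c\le2,\qquad\rho\le\kappa(a+bs)\le2\rho,\qquad0.9\rho\le R\le3\rho,$$
*and the last term of (B.5) is $O(\kappa^{-2})\rho$.*

*Proof.* Up to an additive constant, $\sigma^2\mathcal F=\mathbb Ev(X)-\frac{\sigma^2}2\log\det\Sigma$. This lies in $[v(x),v(x)+2\kappa\sigma^2]$ whenever $\kappa^{-1}I\preceq\Sigma\preceq I$, a range that contains the optimal covariance. Hence
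$$\mathcal E=v(x)-\min v+O(\kappa^{-5}).\tag{B.9}$$
For $r\ge1+\kappa^{-2}$, evenness of the mollifier gives $\psi'(r)=(\kappa-1)(r-1)$. In this region, $v$ equals a constant plus the first two terms of (B.8). These terms are nonnegative and vanish at $(\phi,h)=(0,1/2)$. By convexity that point is the global minimizer, which proves (B.8).

It follows that $\mathcal E\le\mathcal E_0=\frac32(1-\cos\phi_0)+o(1)<10^{-4}$. This gives the bounds on $\phi$ and $h$.

In the same region,
$$\nabla v(x)=(h+1-\tfrac32\cos\phi)\,n-\tfrac32\sin\phi\;e,\qquad\nabla^2v(x)=\kappa\,nn^\top+\Big(1+\frac{(\kappa-1)h}{\kappa r}\Big)ee^\top.$$
The gradient is globally $\kappa$-Lipschitz, so $\gamma=\nabla v(x)+O(\kappa\sigma)$. The Hessian is $O(\kappa)$-Lipschitz on the ball of radius $1/(10\kappa)$ around $x$. By Chebyshev's inequality, $X$ leaves this ball with probability $O(\kappa^2\sigma^2)$. Hence
$$G=\nabla^2v(x)+O(\kappa\sigma+\kappa^3\sigma^2)=\nabla^2v(x)+O(\kappa^{-2}).\tag{B.10}$$
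The remaining claims follow from these formulas, $I\preceq G\preceq\kappa I$ and $\sin\phi_0<\phi_0$. □

B.2. **Confinement under arbitrary schedules.** A schedule might try to leave the valley and cut across the disc. The next lemma rules this out.

**Lemma B.3** (Confinement)**.** *For every schedule and every finite $t\le\tau$,*
$$\phi\ge\frac{\phi_0}4,\qquad\frac14\le h\le0.8\,\phi_0\sqrt\kappa,\qquad-\frac1{4\kappa}\le u\le\frac1{10},\qquad s\le\frac2\kappa.\tag{B.11}$$
*At these times we also have*
$$f\ge0.003,\qquad-\sqrt\kappa\le z\le\tfrac1{20},\qquad0<z\le0.016\ \text{ if }u\le0,\tag{B.12}$$
$$\omega u\le\frac{a+b}{200},\qquad\omega(1+u^2-s/c)\le1.01\,\omega_++\frac{2bz_-}\kappa,\tag{B.13}$$
*where subscripts $\pm$ denote positive and negative parts.*

*Proof.* We first show that (B.11) implies the other bounds. Lemma B.2 gives $-0.251\le N\le\sqrt\kappa$ and $0.003\le f\le0.015$, and (B.12) follows from $z=f-uN$. By (B.4), $\omega\le(a+bc)/20$ and $\omega_-\le bcz_-$, while $\omega\ge0$ if $u\le0$. These give (B.13).

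All inequalities in (B.11) are strict initially. Suppose that one first becomes an equality at time $t_1\le\tau$.

If $\phi=\phi_0/4$, then (B.8) gives $\mathcal E\le(\frac3{64}+0.32)\phi_0^2+o(1)<0.37\phi_0^2$. But $\mathcal E_0/2>0.374\phi_0^2$, contradicting $t_1\le\tau$.

On each remaining face, the following estimates hold for all $a,b\ge0$.

- If $h=1/4$, then $N\le-0.249$ and $uz=uf-u^2N\ge-0.004/\kappa$. Hence $\dot h\ge0.24\rho$.
- If $h=0.8\phi_0\sqrt\kappa$, then $N\ge0.79\phi_0\sqrt\kappa$ and $uz\le f^2/(4N)\le(0.75\phi_0)^2/N$. Hence $\dot h\le-0.09\rho N$.
- If $u=-1/(4\kappa)$, then $0\le\omega\le0.016(a+bc)$, so $\omega s/c\le0.032\rho/\kappa$. Hence $\dot u\ge(0.225-0.032-o(1))\rho/\kappa$.
- If $u=1/10$, then (B.13) gives $\dot u\le(0.0505-0.09+o(1))\rho$.
- If $s=2/\kappa$, then (B.6) and (B.13) give $\dot s\le-a-bs/2$.

Thus both the Wasserstein and the Fisher–Rao field point strictly inward at the contact point. By continuity they do so nearby. The coordinate in question is therefore monotone in the inward direction just before $t_1$, whatever the schedule. It cannot reach the face at $t_1$, a contradiction. □

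B.3. **The cost of moving while misaligned.** The following estimate drives both the lower and the upper bound.

**Lemma B.4** (Misalignment estimate)**.** *For finite $T\le\tau$, let $A:=\int_0^Ta$ and $B:=1+\int_0^Tb$. Then $A\le1$, $\int_0^T|\omega|\le2B$, and*
$$J:=\int_0^Tb\,c\,u_+z_+\,\mathrm dt\lesssim\sqrt{B/\kappa}.$$

*Proof.* Since $\Delta_T\ge\Delta_0/2$, (2.3) gives $A\le\frac12\log2$. By (B.2) and (B.3), $\int_0^Tbcz^2\le1$. Hence (B.4) and Cauchy–Schwarz give $\int_0^T|\omega|\le A+\sqrt B\le2B$.

Set $\eta:=1/B$. Both $Q+ju$ and $Q+2ju$ are positive, so (B.7) gives
$$\frac{\mathrm d}{\mathrm dt}\log(c+\eta)\le|\omega|+b+\frac{2a}\eta-K\frac{bc^2u^2}{c+\eta}.$$
Integrating and using $c_T\ge c_0=1/\kappa$, we obtain
$$\int_0^T\frac{bc^2u^2}{c+\eta}\,\mathrm dt\lesssim\frac B\kappa.$$
Since $z_+\le1$, we also have $\int_0^Tb(c+\eta)z_+^2\le1+\eta B=2$. Cauchy–Schwarz applied to these two integrals bounds $J$. □

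## Appendix C. Bounds on the halving time

C.1. **The lower bound.** Lemma B.4 limits the progress made while the lag $u$ is large. While $u$ is small, progress increases it, so further progress needs either relaxation or a switch.

*Proof of Theorem 4.2.* Apply Lemma B.4 with $T=\tau$, so that $A=\alpha\Lambda^{\mathsf W}_\tau$ and $B=1+\Lambda^{\mathsf{FR}}_\tau$. We may assume $A\le\phi_0/32$ and $B\le\kappa^{1/3}$, since otherwise the conclusion holds. At time $\tau$, (B.8) gives $\phi\le3\phi_0/4$. Hence
$$\int_0^\tau\omega\,\mathrm dt\ge\phi_0/4.\tag{C.1}$$

Set $\delta:=M\sqrt{B/\kappa}$, where the universal constant $M\ge1$ is large enough that $J/\delta\le\phi_0/16$. Let $S\subseteq[0,\tau]$ be a union of $\ell$ disjoint intervals outside which $b=0$. We bound $\omega$ on three sets.

Outside $S$, we have $\omega\le a$. On $S\cap\{u\ge\delta\}$, we have $\omega\le a+bcuz_+/\delta$. On $S\cap\{u<\delta\}$, Lemma B.3 gives $|u|\le\delta$ and $|\omega|s/c\le2a+2b/\sqrt\kappa$. On this last set, (B.5) yields
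$$\omega=\dot u+Ru+\omega(s/c-u^2)+O(\kappa^{-2})\rho\le\dot u+4\delta\rho+2a+\frac{2b}{\sqrt\kappa}+\delta^2|\omega|.$$

The function $\min\{u,\delta\}$ takes values in $[-\delta,\delta]$ and has derivative $\dot u\,\mathbf 1_{\{u<\delta\}}$ almost everywhere. Therefore $\int_{S\cap\{u<\delta\}}\dot u\le2\delta\ell$. Adding the three contributions and using (C.1),
$$\frac{\phi_0}4\le2A+\frac J\delta+4\delta\Big(\ell+\int_S\rho\Big)+\frac{2B}{\sqrt\kappa}+2\delta^2B.$$
The first two terms on the right sum to at most $\phi_0/8$. The last two are $o(1)$ because $B\le\kappa^{1/3}$. Consequently,
$$\ell+\int_S\rho\gtrsim\sqrt{\kappa/B}.\tag{C.2}$$

For $S=[0,\tau]$, the left side equals $B+\beta\Lambda^{\mathsf W}_\tau$. If the schedule has at most $k$ switches, we may instead take $S$ to be the union of its phases with $\lambda^{\mathsf W}\equiv0$. Then $\ell\le k+1$ and $\rho=b$ on $S$, so the left side is at most $B+k$. The two choices together prove (4.3). □

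*Proof of Corollary 4.4.* If $\alpha\Lambda^{\mathsf W}_\tau\gtrsim1$, then $\beta\Lambda^{\mathsf W}_\tau\gtrsim\kappa$. Otherwise (4.3) gives $(1+\Lambda^{\mathsf{FR}}_\tau+\beta\Lambda^{\mathsf W}_\tau)^3\gtrsim\kappa$. This proves the first claim.

By (B.9) and strong convexity, the rescaled mean of $q_\star$ is within $O(\kappa^{-5/2})$ of the minimizer of $v$. Thus (B.10) applies to $q_\star$, and $C_\star^{-1}=\alpha G$ has an eigenvalue at least $\beta/2$. The assumption $\lambda^{\mathsf W}_t\le\mu_{\min}(C_\star)$ then gives $\Lambda^{\mathsf{FR}}_\tau+\beta\Lambda^{\mathsf W}_\tau\le3\tau$. □

C.2. **The upper bound.** We next show that realignment at average rate $\nu$ gives the travel time predicted in Section 4.3.

**Lemma C.1** (Schedules with a realignment rate)**.** *Suppose that, for some $\nu>0$ and all $0\le t'\le t$,*
$$\int_{t'}^tb\ge\frac{t-t'}2-1,\qquad\int_{t'}^t\rho\ge\nu(t-t')-1.$$
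*Then $\tau\lesssim\log\kappa+(\kappa/\nu^2)^{1/3}$.*

*Proof.* It suffices to bound any finite $T$ with $8\log\kappa\le T\le\tau$. We control the misalignment first, then the precision along the valley, and finally the dissipation.

Let $Z:=\kappa u_+^2+h$. When $u>0$, we have $z_-\le u\sqrt\kappa$ and $\omega_+\le a+bcz_+$. Hence (B.5) and (B.13) give
$$\frac{\mathrm d}{\mathrm dt}(\kappa u_+^2)\le-\rho\,\kappa u_+^2+\rho+3\kappa bcu_+z_+.$$
By (B.12), $uz\le u_+z_+$. Since $N\ge h-1$, (B.4) gives $\dot h\le-\rho h+2\rho+\kappa bcu_+z_+$. Therefore
$$\dot Z\le-\rho(Z-3)+4\kappa bcu_+z_+,\qquad Z_0=\tfrac12.$$
Grönwall's inequality and the hypothesis on $\rho$ give
$$Z_t\le3+4\kappa\int_0^t\exp\big(1-\nu(t-t')\big)\,(bcu_+z_+)_{t'}\,\mathrm dt'.$$
Integrating and applying Lemma B.4,
$$\int_0^TZ\,\mathrm dt\lesssim T+\frac{\kappa J}\nu\lesssim T+\frac{\sqrt{\kappa T}}\nu.\tag{C.3}$$

Next let $y:=1/c$. By (B.7),
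$$\dot y=2\omega uy-by+b(Ku^2+2ju+Q)+2ay(Q+ju-y).\tag{C.4}$$
We have $Ku^2+2ju+Q\le Z+3$ and $2y(Q+1-y)\le(Q+1)^2/2\lesssim1+N^2$. With (B.13), this gives
$$\dot y\le-\tfrac12by+Z+3+O\big(a(1+N^2)\big).$$
By (B.2) and Lemma B.4, $\int_0^Ta(1+N^2)\le2$. The hypothesis on $b$ then yields
$$y_t\lesssim\kappa\exp(-t/4)+1+\int_0^t\exp\big(-(t-t')/4\big)Z_{t'}\,\mathrm dt'.$$
The first term is at most one for $t\ge T/2$. Since $P_{ee}\le y+Z+1$, (C.3) implies
$$\int_{T/2}^TP_{ee}\,\mathrm dt\lesssim T+\frac{\sqrt{\kappa T}}\nu.$$

Finally, $0.003^2\le f^2=(e^\top\gamma)^2\le P_{ee}\,\gamma^\top\Sigma\gamma$. Thus (B.2) gives $\int_0^Tb/P_{ee}\lesssim1$. By Cauchy–Schwarz,
$$\Big(\frac T4-1\Big)^2\le\Big(\int_{T/2}^Tb\Big)^2\le\int_{T/2}^T\frac b{P_{ee}}\int_{T/2}^TbP_{ee}\lesssim T+\frac{\sqrt{\kappa T}}\nu.$$
Hence $T\lesssim1+(\kappa/\nu^2)^{1/3}$. □

*Proof of Theorem 4.3.* For the lower bound, take a schedule with finite halving time and set $T:=1+\tau$. Both budgets are at most $\tau$. By Theorem 4.2, one of the following holds:
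$$T\gtrsim1/\alpha;\qquad T^3\gtrsim\kappa;\qquad Tk^2\gtrsim\kappa\ \text{ and }\ \beta^2T^3\gtrsim\kappa.$$
Since $\kappa/\beta^2=1/(\alpha\beta)$, each alternative gives $T\gtrsim\Theta_k$.

For the upper bound, the Wasserstein flow has $\tau\le1/\alpha$ by (2.3). The Fisher–Rao flow has $\tau\lesssim\kappa^{1/3}$ by Lemma C.1 with $\nu=1$. The WFR flow satisfies (2.3) and Lemma C.1 with $\nu=1+\beta$, which settles $k=\infty$.

For finite $k\ge1$, it remains to achieve $\tau\lesssim U$, where
$$U:=\log\kappa+\max\{\kappa/k^2,\ (\alpha\beta)^{-1/3}\}.$$
Let $M\ge1$ be a universal constant to be chosen. If $U>\kappa^{1/3}/M$, use the Fisher–Rao flow. Otherwise set $\delta:=\max\{MU/k,\ 1/\beta\}$. The definition of $U$ gives $\kappa\delta^2\le M^2U^3\le\kappa$, so $\delta\le1$.

Alternate the two pure flows in phases of length $\delta$. On every interval of length $2\delta$, we have $\int b=\delta$ and $\int\rho\ge\beta\delta\ge1$. Lemma C.1 applies with $\nu=1/(2\delta)$ and gives $\tau\lesssim(1+M^{2/3})U$, with a constant independent of $M$. For $M$ large enough, $\tau\le MU\le k\delta$. Hence at most $k$ switches occur by time $\tau$, and we stop switching afterwards. □

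## Appendix D. Exponential convergence of the WFR flow

D.1. **A gradient inequality adapted to the valley.** The next lemma refines the coupling argument behind the Wasserstein Polyak–Łojasiewicz inequality (Lambert et al., 2022) by retaining the large curvature across the valley. For $w\ne0$, let $n_w:=w/|w|$ and $D_w:=I+(\kappa-1)n_wn_w^\top$.

**Lemma D.1.** *If $|h-1/2|\le1/10$, $|\phi|\le2\phi_0$ and $\kappa^{-1}I\preceq\Sigma\preceq I$, then*
$$\mathcal E\le\tfrac32\big(\gamma^\top D_x^{-1}\gamma+\sigma^2\operatorname{Tr}(D_x^{-1}H\Sigma H)\big).$$

*Proof.* We first prove a pointwise inequality. Suppose $|w|\ge1+\kappa^{-2}$ and $n_w^\top(p+\zeta)\ge5/4$. We claim that, for every $w'\in\mathbb R^2$,
$$v(w')\ge v(w)+\zeta^\top(w'-w)-\tfrac12(\nabla v(w)-\zeta)^\top D_w^{-1}(\nabla v(w)-\zeta).\tag{D.1}$$
Since $\psi$ is nondecreasing, the convex function $\widetilde v(w'):=\frac12|w'-p|^2+\psi(n_w^\top w')$ lies below $v$. It has the same value and gradient as $v$ at $w$.

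On the half-plane $n_w^\top w'\ge1+\kappa^{-2}$, the function $\widetilde v(w')-\zeta^\top w'$ is a quadratic with Hessian $D_w$. The minimizer of this quadratic satisfies
$$n_w^\top w'=1+\frac{n_w^\top(p+\zeta)-1}\kappa\ge1+\frac1{4\kappa}.$$
It lies inside the half-plane, so by convexity it is the global minimizer. Evaluating the minimum gives (D.1). For arbitrary $w$ and $\zeta$, strong convexity gives (D.1) with $D_w$ replaced by $I$.

Let $(x_\star,\Sigma_\star)$ be the rescaled parameters of $q_\star$. Choose $\mathsf T\succ0$ with $\mathsf T\Sigma\mathsf T=\Sigma_\star$, and set
$$X':=x_\star+\mathsf T(X-x),\qquad Y:=\gamma-H(X-x),\qquad\zeta:=\nabla v(X)-Y.$$
Then
$$\zeta=\Sigma^{-1}(X-x)+\big[\nabla v(X)-\gamma-G(X-x)\big].$$
By Gaussian integration by parts, the bracket is orthogonal in $L^2$ to affine functions of $X$. Hence
$$\mathbb E[\zeta^\top(X'-X)]=\sigma^2\operatorname{Tr}(\mathsf T-I)\ge\sigma^2\log\det\mathsf T=\tfrac{\sigma^2}2(\log\det\Sigma_\star-\log\det\Sigma).\tag{D.2}$$

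On the event $\Omega:=\{|\xi|\le\kappa\}$, we have $|X-x|\le\kappa^{-2}$ and $|\zeta|=O(1/\kappa)$. Thus (D.1) applies with $w=X$. Also $D_X^{-1}\preceq2D_x^{-1}$ on $\Omega$, because the two inverses differ by $O(\kappa^{-2})$ and $D_x^{-1}\succeq\kappa^{-1}I$. Off $\Omega$, use the version of (D.1) with $I$. Taking $w'=X'$, averaging and using (D.2), we get
$$\mathcal E\le\mathbb E[Y^\top D_x^{-1}Y]+\tfrac12\mathbb E\big[|Y|^2\mathbf 1_{\Omega^c}\big].$$

Since $Y$ is Gaussian, $\mathbb E|Y|^4\le3(\mathbb E|Y|^2)^2$. Moreover, $\mathbb P(\Omega^c)=\exp(-\kappa^2/2)$. Cauchy–Schwarz gives
$$\mathbb E\big[|Y|^2\mathbf 1_{\Omega^c}\big]\le\kappa^{-1}\mathbb E|Y|^2\le\mathbb E[Y^\top D_x^{-1}Y].$$
The claim follows because $Y$ has mean $\gamma$ and covariance $\sigma^2H\Sigma H$. □

D.2. **Alignment for all time.** It remains to show that the WFR flow stays in the valley and that, after time $2\log\kappa$, its covariance dominates a fixed multiple of $D_x^{-1}$.

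*Proof of Theorem 4.1.* Here $a=\alpha$ and $b=1$. The assumption $\alpha\beta\ge1$ means $\beta\ge\sqrt\kappa$, so
$$\rho\ge\sqrt\kappa,\qquad a+b\le2\rho/\sqrt\kappa.$$
We claim that, for all $t\ge0$,
$$|h-\tfrac12|\le\tfrac1{10},\qquad|u|\le\kappa^{-1/2},\qquad s\le2/\kappa.\tag{D.3}$$
These inequalities are strict initially. While they hold, Lemma B.2 gives $|\phi|\le2\phi_0$, $|z|\le0.016$ and
$$|\omega|\le0.016(a+b)\le0.032\rho/\sqrt\kappa.$$
In particular, $\omega u\le(a+b)/200$. The flow points strictly inward on each face:

- If $|h-1/2|=1/10$, then $N$ has the sign of $h-1/2$ and $\kappa(a+bs)|N|\ge0.099\rho$. The other term in $\dot h$ satisfies $|\kappa bcuz|\le0.016\sqrt\kappa\le0.016\rho$.
- If $|u|=\kappa^{-1/2}$, then $R|u|\ge0.9\rho/\sqrt\kappa$. The other terms in (B.5) have total size at most $0.04\rho/\sqrt\kappa$.
- If $s=2/\kappa$, then (B.6) gives $\dot s\le-a-bs/2$.

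This proves (D.3).

Now $Q\le2.6$ and $Ku^2+2ju+Q\le4$. By (C.4), $\dot y\le-y/2$ whenever $y\ge10$. Since $y_0=\kappa$, we have $y_t\le10$ for $t\ge2\log\kappa$. At such times, (B.3) gives $P_{nn}\le\kappa$ and $P_{ee}\le11$. A positive definite $2\times2$ matrix is bounded above by twice its diagonal, so $P\preceq22D_x$. Equivalently, $D_x^{-1}\preceq22\Sigma$.

Lemma D.1 and (B.2) now give
$$\mathcal E\le33\big(\gamma^\top\Sigma\gamma+\sigma^2\operatorname{Tr}(\Sigma H\Sigma H)\big)\le-66\,\dot{\mathcal E},\qquad t\ge2\log\kappa.$$
Grönwall's inequality and monotonicity of $\mathcal E$ prove the stated decay. The bound on the time to reach accuracy $\varepsilon$ follows from $\Delta_0=\sigma^{-2}\mathcal E_0\le\kappa^6$. □
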